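\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\newcommand{\F}{\mathbb{F}}

\title[Long Shares for a One-Bit Secret]{Ideal Access Structures That Need $\Omega(\sqrt n)$-Bit Shares to Share One Bit Perfectly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The information rate of an access structure compares the size of the secret with the size of the shares, and allows the secret to be arbitrarily long. Kilian and Nisan showed that short secrets can be relatively more expensive: a threshold structure on $n$ participants has rate $1$, yet may need shares of about $\log n$ bits for a one-bit secret. We show that the loss can be polynomial. For each $n=2k(2k+1)$ with $k\geq2$ we give an explicit access structure on $n$ participants that has an ideal linear scheme, but for which every perfect scheme, linear or not, has average share entropy at least $k/4=\Omega(\sqrt n)$ bits, even if the secret is a single bit. For the same structure, with $L$-bit secrets, privacy error $\varepsilon\leq\frac14$ and reconstruction error $\delta\leq\frac14$, the optimal share length is
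\begin{equation*}\Theta\bigl(L+\min\{\sqrt n,\log(1/\delta)\}\bigr).\end{equation*}
In particular, for one-bit secrets a constant reconstruction error reduces the share length from $\Theta(\sqrt n)$ to $O(1)$.
\end{abstract}

\maketitle

\section{Background and Motivation}

We use the terminology of Metcalf-Burton \cite{MB}. An {\it access structure} $\Gamma$ on a finite set $P$ of participants is a family of subsets of $P$ that is closed under taking supersets. Its members are {\it qualified}, and all other sets are {\it unqualified}. A {\it scheme} consists of a nonconstant random secret $S$ and a random share for each participant, all taking finitely many values. We identify a set of participants with the tuple of its shares. Entropy and mutual information are denoted by $H$ and $I$, and logarithms are to base $2$.

A scheme is {\it perfect} for $\Gamma$ if every qualified set determines $S$ and every unqualified set is independent of $S$. Its {\it information rate} is $H(S)/\max_{p\in P}H(p)$, and $\rho(\Gamma)$ is the supremum of the rates of the perfect schemes for $\Gamma$. A perfect scheme of rate $1$ is {\it ideal}, and so is an access structure that has one. Ideal structures are matroid-related \cite{BD}, as are all structures of rate greater than $\frac23$ \cite{MF}.

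Metcalf-Burton completed the determination of the rates of the minimal non-matroid-related structures by showing that the structure on a king and $m$ pawns has rate $\frac{m-1}{2m-3}$ \cite{MB}. Her proof exhibits a trade-off: either the king carries a large share, or many pawns each carry a little extra. Her optimal scheme mixes these two options, and to do so it shares $m-1$ field elements at once. Little is lost here by insisting on a short secret, since the second option alone shares one bit at rate $\frac12$. This leads to a general question. How far can the information rate understate the cost of sharing a short secret?

It can do so by a logarithmic factor. Threshold structures are ideal, but Kilian and Nisan proved that a perfect $t$-out-of-$n$ scheme with $1<t<n$ needs shares of $\log(n-t+2)$ bits even for a one-bit secret; see \cite{CCX}. Bogdanov, Guo and Komargodski \cite{BGK} proved the complementary bound $\log(t+1)$. Much larger gains from long secrets are known if one compares only linear schemes \cite{AA,BBPT}. For unrestricted schemes there are the lower bounds $\Omega(n/\log n)$ of Csirmaz \cite{Csirmaz} and $\Omega(n)$ of Williamson \cite{Williamson}. These are bounds on $1/\rho(\Gamma)$ itself, so they do not separate short secrets from long ones.

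A related question is how much can be saved by allowing errors. Let $\mu_s$ be the joint distribution of the shares when the secret is $s$. In an {\it $(\varepsilon,\delta)$-scheme for $L$-bit secrets}, $s$ ranges over $\{0,1\}^L$, each participant receives a binary string whose length depends only on the participant, and the following hold.
\begin{itemize}
\item For every unqualified set and all $s,s'$, the distributions of its shares under $\mu_s$ and $\mu_{s'}$ have total variation distance at most $\varepsilon$.
\item Every qualified set has a decoding function which, for every $s$, returns $s$ with probability at least $1-\delta$ under $\mu_s$.
\end{itemize}
The $(0,0)$-schemes are the perfect ones. Beimel and Ishai \cite{BI} found efficient schemes with small errors for structures that were not known to have efficient perfect schemes. Applebaum and Vasudevan \cite{AV} proved that exact reconstruction is expensive in the conditional disclosure of a secret under the non-equality predicate. When that problem is read as secret sharing, each possible input is a participant, so their bound is again logarithmic in the number of participants. For unrestricted schemes we know of no earlier gap, for either question, that is more than logarithmic.

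We obtain a gap of order $\sqrt n$ for both questions from one structure, which we call {\it rival armies}. Fix $k\geq2$. There are $2k+1$ armies, each army has $k$ files, and each file holds one pawn of each of two colors. Thus
\begin{equation*}
P=\{p(i,j,c) \mid 1\leq i\leq 2k+1,\ 1\leq j\leq k,\ c\in\{0,1\}\}
\end{equation*}
has $n=2k(2k+1)$ members. For a {\it pattern} $u\in\{0,1\}^k$, the corresponding {\it formation} of army $i$ is
\begin{equation*}F_i(u)=\{p(i,j,u_j)\mid 1\leq j\leq k\}.\end{equation*}
Let $\Delta_k$ be the access structure whose minimal qualified sets are
\begin{equation*}
\{p(i,j,0),p(i,j,1)\}\quad\text{and}\quad F_i(u)\cup F_{i'}(v)\ \text{ for } i\neq i',\ u\neq v.
\end{equation*}
So a set is unqualified exactly when it has at most one pawn from each file of each army, and all the formations it contains have the same pattern.

Although $\Delta_k$ is ideal, a trade-off between king and pawns appears in it when the secret is short. Two armies must be able to compare $k$-bit patterns without error, and we show that this requires $k$ bits of mutual information. An army cannot have that much new information in common with each of $2k$ other armies unless its pawns have large shares. Otherwise the information must pass through the one pawn who completes a formation, and who then plays the part of the king.

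\section{Results}

The main theorem concerns perfect schemes.

\begin{thm}\label{main}
Let $k\geq2$ and $n=2k(2k+1)$. The structure $\Delta_k$ has an ideal linear scheme for $k$-bit secrets, so $\rho(\Delta_k)=1$. However, every perfect scheme for $\Delta_k$, whatever the size and distribution of its secret, satisfies
\begin{equation*}\frac1n\sum_{p\in P}H(p)\geq\frac k4>\frac{\sqrt n-1}{8}.\end{equation*}
\end{thm}

The second theorem gives the cost of $\Delta_k$ when errors are allowed. We read $\log(1/0)$ as $\infty$.

\begin{thm}\label{errors}
Let $k\geq2$, $L\geq1$ and $0\leq\varepsilon,\delta\leq\frac14$, and put
\begin{equation*}T=\max\bigl\{L,\ \min\{k,\log(1/\delta)\}\bigr\}.\end{equation*}
Every $(\varepsilon,\delta)$-scheme for $\Delta_k$ with $L$-bit secrets has average share length at least $T/64$. There is a $(0,\delta)$-scheme for $\Delta_k$ with $L$-bit secrets in which every share has at most $4T$ bits.
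\end{thm}

For example, one bit can be shared with perfect privacy and error $n^{-\log n}$ using shares of $O(\log^2n)$ bits, whereas error zero requires $\Omega(\sqrt n)$ bits.

Theorem \ref{main} leaves a factor of $4$ between the ideal scheme and the lower bound. For a variant of $\Delta_k$ the factor can be brought arbitrarily close to $1$, so that sharing one bit costs almost as much as sharing $k$ bits.

\begin{thm}\label{sharp}
Let $k\geq2$, $d\geq1$ and $m=(2k+1)d+1$. There is an access structure on $m(m+1)$ participants that has an ideal linear scheme for $k$-bit secrets, and for which every perfect scheme has a share of entropy at least $\frac{d}{d+2}\,k$. For $1\leq L\leq k$, the supremum of the rates of its perfect schemes with a uniform $L$-bit secret lies between $\frac Lk$ and $\left(1+\frac2d\right)\frac Lk$.
\end{thm}

We do not determine whether some other ideal structure has a gap of order larger than $\sqrt n$.

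We prove the lower bounds for $\Delta_k$ first and then construct the matching schemes. Theorem \ref{sharp} is proved last. Given a scheme, fix two possible values of the secret and call them $0$ and $1$. We write $H_s$ and $I_s$ for entropy and mutual information under $\mu_s$.

A {\it fooling family} of size $N$ consists of pairwise disjoint sets $Z,A,B\subseteq P$ and of subsets $X_u\subseteq A$ and $Y_u\subseteq B$, indexed by $N$ values of $u$, such that
\begin{equation*}Z\cup X_u\cup Y_v\text{ is qualified if and only if }u\neq v.\end{equation*}
Its {\it cost} in the given scheme is $J=\frac1N\sum_uJ_u$, where
\begin{equation*}J_u=I_0(A;Y_u|Z)+I_1(X_u;B|Z).\end{equation*}

To bound the cost from below we splice a sharing of $0$ to a sharing of $1$. Let $z,a,b$ denote values of the shares of $Z,A,B$. When $u$ is fixed, $x$ denotes the part of $a$ held by $X_u$, and $y$ the part of $b$ held by $Y_u$. Expressions such as $\mu_0(z,a,y)$ and $\mu_0(y|z,a)$ denote marginal and conditional probabilities. Put
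\begin{equation*}
M(z)=\max_{s\in\{0,1\}}\mu_s(z),\qquad M(z,x,y)=\max_{s\in\{0,1\}}\mu_s(z,x,y).
\end{equation*}
With the convention $0/0=0$, define measures on the triples $(z,a,b)$ by
\begin{equation*}
Q_u(z,a,b)=\frac{\mu_0(z,a,y)\,\mu_1(z,x,b)}{M(z,x,y)},\qquad
R(z,a,b)=\frac{\mu_0(z,a)\,\mu_1(z,b)}{M(z)}.
\end{equation*}
The measure $R$ does not depend on $u$, and its total mass is $\sum_z\min\{\mu_0(z),\mu_1(z)\}\leq1$. Summing $Q_u$ over the values $b$ that extend $y$, over the values $a$ that extend $x$, or over both, gives
\begin{equation}\label{marginals}
\begin{gathered}
Q_u(z,a,y)\leq\mu_0(z,a,y),\qquad Q_u(z,x,b)\leq\mu_1(z,x,b),\\
Q_u(z,x,y)=\min\{\mu_0(z,x,y),\mu_1(z,x,y)\}.
\end{gathered}
\end{equation}
Wherever $Q_u>0$, we also have $R>0$ and $Q_u/R=f_0f_1f_2$, with
\begin{equation}\label{factors}
f_0=\frac{\mu_0(y|z,a)}{\mu_0(y|z)},\quad
f_1=\frac{\mu_1(x|z,b)}{\mu_1(x|z)},\quad
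f_2=\frac{M(z)\,\mu_0(y|z)\,\mu_1(x|z)}{M(z,x,y)}.
\end{equation}

\begin{la}\label{la:perfect}
In a perfect scheme, every fooling family of size $N$ satisfies $J\geq\log N$ and
\begin{equation}\label{clean}
\tfrac12\bigl(I_0(A;B|Z)+I_1(A;B|Z)\bigr)\geq\log N.
\end{equation}
\end{la}

\begin{proof}
The set $Z\cup X_u\cup Y_u$ is unqualified, so $\mu_0$ and $\mu_1$ agree on it. Hence $Q_u$ and $R$ are probability distributions, and equality holds throughout (\ref{marginals}). Taking expectations of the logarithms of the factors in (\ref{factors}), we get
\begin{equation*}
\sum_{z,a,b}Q_u\log\frac{Q_u}{R}=J_u-I_0(X_u;Y_u|Z).
\end{equation*}
Let $E_u$ be the support of $Q_u$. By Jensen's inequality the left side is at least $-\log R(E_u)$.

We claim that the sets $E_u$ are pairwise disjoint. Suppose $(z,a,b)\in E_u\cap E_v$ with $u\neq v$. Let $x$ be the part of $a$ held by $X_u$ and $y$ the part of $b$ held by $Y_v$. Membership in $E_v$ gives $\mu_0(z,a,y)>0$, and membership in $E_u$ gives $\mu_1(z,x,b)>0$. So the qualified set $Z\cup X_u\cup Y_v$ can receive the shares $(z,x,y)$ under either secret, which is impossible.

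It follows that $\sum_uR(E_u)\leq1$. By the convexity of $-\log$,
\begin{equation}\label{refined}
\frac1N\sum_u\bigl(J_u-I_0(X_u;Y_u|Z)\bigr)\geq\log N,
\end{equation}
and in particular $J\geq\log N$.

For (\ref{clean}), add to (\ref{refined}) the inequality obtained by exchanging the two secrets. The summand for $u$ becomes the sum over $s\in\{0,1\}$ of
\begin{align*}
&I_s(A;Y_u|Z)+I_s(X_u;B|Z)-I_s(X_u;Y_u|Z)\\
&\qquad=I_s(A;Y_u|Z)+I_s(X_u;B|Y_u,Z)\\
&\qquad\leq I_s(A;Y_u|Z)+I_s(A;B|Y_u,Z)=I_s(A;B|Z).\qedhere
\end{align*}
\end{proof}

Inequality (\ref{clean}) strengthens the $+$-submodularity used in \cite{Csirmaz,MB}. Suppose that the secret is uniform and that $Z\cup A$ and $Z\cup B$ are qualified. Then $I(A;B|Z)=H(S)+I(A;B|Z,S)$, and averaging (\ref{clean}) over all pairs of distinct secrets yields
\begin{equation*}
H(Z\cup A)+H(Z\cup B)\geq H(Z)+H(Z\cup A\cup B)+H(S)+\log N.
\end{equation*}
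The extra term $\log N$ does not grow with the secret, which is why it has no effect on the information rate.

When errors are allowed, the supports of the $Q_u$ may overlap. We replace them by smaller sets that are nearly disjoint.

\begin{la}\label{la:robust}
In an $(\varepsilon,\delta)$-scheme with $\varepsilon\leq\frac12$, every fooling family of size $N$ satisfies
\begin{equation*}J\geq\tfrac14\min\bigl\{\log N,\ \tfrac12\log(1/\delta)\bigr\}-4.\end{equation*}
\end{la}

\begin{proof}
Let $E_u$ consist of the triples in the support of $Q_u$ that satisfy both
\begin{align}
\mu_0(y|z,a)&\geq\tfrac18\,\mu_1(y|z),\label{good0}\\
\mu_1(x|z,b)&\geq\tfrac18\,\mu_0(x|z).\label{good1}
\end{align}
All these conditional probabilities are defined on the support of $Q_u$. In the sums below we omit terms in which one of them is undefined.

We first show that $R(E_u)$ is large. By (\ref{marginals}) and privacy, the total mass of $Q_u$ is between $\frac12$ and $1$. Again by (\ref{marginals}), the triples violating (\ref{good0}) have $Q_u$-measure at most
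\begin{equation*}\sum_{z,a,y}\mu_0(z,a)\cdot\tfrac18\,\mu_1(y|z)\leq\tfrac18.\end{equation*}
The same holds for (\ref{good1}). Hence $q=Q_u(E_u)$ is at least $\frac14$.

Write $\log^+t=\max\{\log t,0\}$. For $t>0$ we have $\log^+t\leq\gamma t$, where $\gamma=(\log e)/e<0.6$. Summing over the support of $\mu_0$ on the right, we obtain
\begin{align*}
\sum_{z,a,b}Q_u\log^+f_0&\leq\sum_{z,a,y}\mu_0(z,a,y)\bigl(\log f_0+\log^+(1/f_0)\bigr)\\
&\leq I_0(A;Y_u|Z)+\gamma\sum_{z,a,y}\mu_0(z,a)\mu_0(y|z)\\
&\leq I_0(A;Y_u|Z)+\gamma.
\end{align*}
Likewise $\sum Q_u\log^+f_1\leq I_1(X_u;B|Z)+\gamma$. Since $Q_u(z,x,y)\leq M(z,x,y)$, we also have
\begin{equation*}
\sum_{z,a,b}Q_u\log^+f_2\leq\gamma\sum_{z,x,y}M(z)\mu_0(y|z)\mu_1(x|z)\leq2\gamma.
\end{equation*}
The log-sum inequality on $E_u$ now gives
\begin{equation*}
q\log\frac{q}{R(E_u)}\leq\sum_{E_u}Q_u\log\frac{Q_u}R\leq J_u+4\gamma.
\end{equation*}
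As $q\log(1/q)\leq\gamma$ and $q\geq\frac14$, this implies $-\log R(E_u)\leq4(J_u+3)$. By convexity, the average $\theta=\frac1N\sum_uR(E_u)$ satisfies
\begin{equation}\label{theta}\theta\geq2^{-4(J+3)}.\end{equation}

Next we bound $R(E_u\cap E_v)$ for $u\neq v$. Let $x$ now be the part of $a$ held by $X_u$, and $y$ the part of $b$ held by $Y_v$. On $E_u\cap E_v$ both (\ref{good0}) and (\ref{good1}) hold for these $x$ and $y$. Let $D(z,x,y)$ be the decoding function of $Z\cup X_u\cup Y_v$. We have $R(z,a,b)\leq\mu_0(z,a)\mu_1(b|z)$. Summing over the values $b$ that extend $y$ and applying (\ref{good0}) shows that the part of $E_u\cap E_v$ on which $D\neq0$ has $R$-measure at most
\begin{equation*}8\sum_{z,a,y\,:\,D\neq0}\mu_0(z,a,y)\leq8\delta.\end{equation*}
In the same way, $R(z,a,b)\leq\mu_1(z,b)\mu_0(a|z)$ and (\ref{good1}) bound the part on which $D\neq1$ by $8\delta$. These two parts cover $E_u\cap E_v$, so $R(E_u\cap E_v)\leq16\delta$.

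Apply the Cauchy--Schwarz inequality to the average of the indicator functions of the $E_u$. Since $R$ has mass at most $1$,
\begin{equation*}\theta^2\leq\frac1{N^2}\sum_{u,v}R(E_u\cap E_v)\leq\frac\theta N+16\delta.\end{equation*}
Therefore $\theta\leq\frac1N+4\sqrt\delta\leq5\max\{\frac1N,\sqrt\delta\}$. Comparing this with (\ref{theta}) and using $3+\frac14\log5<4$ proves the lemma.
\end{proof}

The next lemma finds a cheap fooling family in $\Delta_k$. Let $t_s=\frac1n\sum_{p\in P}H_s(p)$.

\begin{la}\label{la:king}
For any two distributions $\mu_0,\mu_1$ of the shares, $\Delta_k$ has a fooling family of size $2^k$ and cost at most $2(t_0+t_1)$.
\end{la}

\begin{proof}
Choose the following uniformly and independently: an ordering $i_1,\dots,i_{2k+1}$ of the armies, a file number $j$, a pattern $w_i$ for each army $i$, and an index $m\in\{1,\dots,2k\}$. Call the member of $F_i(w_i)$ in file $j$ the {\it king} $K_i$, and let $G_i=F_i(w_i)\setminus\{K_i\}$.

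Let $A$ be the whole of army $i_{2k+1}$ and $B$ the whole of army $i_m$. For $u\in\{0,1\}^k$ put
\begin{equation*}
Z=G_{i_1}\cup\dots\cup G_{i_{m-1}},\qquad X_u=F_{i_{2k+1}}(u),\qquad Y_u=F_{i_m}(u).
\end{equation*}
The set $Z\cup X_u\cup Y_v$ has at most one pawn from each file of each army. Because the kings are missing from $Z$, the only formations in this set are $X_u$ and $Y_v$. So it is qualified exactly when $u\neq v$, and every outcome of our choices gives a fooling family. We bound its expected cost.

Given the ordering, $j$, $m$ and the patterns of the other armies, the pattern $w_{i_m}$ is uniform. Thus for $s\in\{0,1\}$,
\begin{align*}
\mathbb{E}\Bigl[2^{-k}\sum_uI_s(A;Y_u|Z)\Bigr]&=\mathbb{E}\,I_s(A;G_{i_m},K_{i_m}|Z)\\
&\leq\mathbb{E}\,I_s(A;G_{i_m}|Z)+\mathbb{E}\,H_s(K_{i_m}).
\end{align*}
The king $K_{i_m}$ is a uniformly random participant, so the second term is $t_s$. For the first term, fix all choices except $m$. The chain rule gives
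\begin{equation*}
\sum_{m=1}^{2k}I_s(A;G_{i_m}|G_{i_1},\dots,G_{i_{m-1}})\leq H_s(A)\leq\sum_{p\in A}H_s(p).
\end{equation*}
The right side has expectation $2kt_s$. Dividing by $2k$, we see that the first term is at most $t_s$. Hence
\begin{equation}\label{half}
\mathbb{E}\Bigl[2^{-k}\sum_uI_s(A;Y_u|Z)\Bigr]\leq2t_s.
\end{equation}

Exchanging $i_m$ and $i_{2k+1}$ preserves the distribution of our choices. It fixes $Z$ and exchanges $(A,X_u)$ with $(B,Y_u)$. So (\ref{half}) also holds with $I_s(X_u;B|Z)$ in place of $I_s(A;Y_u|Z)$. The expected cost is therefore at most $2t_0+2t_1$, and some outcome has cost no larger.
\end{proof}

\begin{thm}\label{lower}
Every perfect scheme for $\Delta_k$ has average share entropy at least $k/4$. Under the hypotheses of Theorem \ref{errors}, every $(\varepsilon,\delta)$-scheme for $\Delta_k$ with $L$-bit secrets has average share length at least $T/64$.
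\end{thm}

\begin{proof}
Single participants are unqualified, so in a perfect scheme $H_0(p)=H_1(p)=H(p)$ for every $p$. Lemmas \ref{la:perfect} and \ref{la:king} give
\begin{equation*}k\leq J\leq\frac4n\sum_{p\in P}H(p).\end{equation*}

Now consider an $(\varepsilon,\delta)$-scheme. We check first that each share has at least $L$ bits. Suppose $p$ has a share of $\lambda$ bits, and let $p'$ be the other pawn in the same file and army. Given the share of $p'$, let $C$ be the set of outputs of the decoding function of $\{p,p'\}$ as the share of $p$ ranges over all $2^\lambda$ strings. For every secret $s$ we have $\mu_s(s\in C)\geq\frac34$. Since $\{p'\}$ is unqualified, $\mu_0(s\in C)\geq\frac12$, and this is strict for $s=0$. Summing over $s$ gives $2^\lambda>2^{L-1}$, so $\lambda\geq L$.

The average length $\bar\lambda$ is thus at least $L\geq1$. It is also at least $t_0$ and at least $t_1$, so Lemmas \ref{la:robust} and \ref{la:king} give
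\begin{equation*}
2\bar\lambda\geq\bar\lambda+1\geq\frac{J+4}{4}\geq\frac1{32}\min\{k,\log(1/\delta)\}.
\end{equation*}
The two bounds together give $\bar\lambda\geq T/64$.
\end{proof}

We turn to the constructions. Let $\F$ be the field with $2^\nu$ elements, where $\nu\geq L$, and regard the secret $s$ as an element of $\F$. Take nonzero $\alpha_1,\dots,\alpha_k\in\F$, and write $\alpha(u)=\sum_ju_j\alpha_j$. Let $V$ be the vector space of $(2k+1)\times k$ matrices over $\F$ in which all rows have the same sum. The dealer chooses $r\in V$ uniformly and independently of $s$, and gives the pawn $p(i,j,c)$ the value
\begin{equation}\label{share}r_{ij}+c\,\alpha_js.\end{equation}

\begin{la}\label{la:scheme}
With the shares (\ref{share}), every unqualified set of $\Delta_k$ is independent of the secret. Each pair $\{p(i,j,0),p(i,j,1)\}$ determines the secret, and so does $F_i(u)\cup F_{i'}(v)$ whenever $\alpha(u)\neq\alpha(v)$.
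\end{la}

\begin{proof}
Let $X$ be unqualified, and let $u$ be the common pattern of the formations in $X$, chosen arbitrarily if there are none. Set $r'_{ij}=c\,\alpha_j$ whenever $p(i,j,c)\in X$. No entry is assigned twice. A row in which every entry has been assigned has sum $\alpha(u)$, and any other row can be completed to have that sum. This gives a matrix $r'\in V$. The shares of $X$ are entries of $r+sr'$, which is uniform on $V$ for every $s$.

The shares of $p(i,j,0)$ and $p(i,j,1)$ differ by $\alpha_js$. The shares of $F_i(u)$ add up to the common row sum of $r$ plus $\alpha(u)s$. Hence $F_i(u)\cup F_{i'}(v)$ can compute $(\alpha(u)-\alpha(v))s$.
\end{proof}

We use two choices of the coefficients. In the scheme $\Sigma_1$ we take $\nu=\max\{L,k\}$ and fix $\alpha_1,\dots,\alpha_k$ linearly independent over $\F_2$. Then $\alpha(u)\neq\alpha(v)$ whenever $u\neq v$, so $\Sigma_1$ is perfect by Lemma \ref{la:scheme}. Each share is uniform on $\F$ and has $\nu$ bits.

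In the scheme $\Sigma_2$, defined for $\delta>0$, we take $\nu=\max\{L,\lceil\log(1/\delta)\rceil+1\}$. The dealer chooses the $\alpha_j$ uniformly from $\F\setminus\{0\}$, independently of each other and of $r$ and $s$, and appends $\alpha_j$ to the share of each pawn in file $j$. Each share has $2\nu$ bits. Privacy is perfect, since Lemma \ref{la:scheme} applies to each choice of the coefficients. Every minimal qualified set knows the coefficients it needs, and a larger qualified set decodes by using a fixed minimal qualified subset. If $u_j\neq v_j$, then for any values of the other coefficients at most one value of $\alpha_j$ makes $\alpha(u)=\alpha(v)$. So each qualified set fails with probability at most $1/(2^\nu-1)\leq\delta$, and $\Sigma_2$ is a $(0,\delta)$-scheme.

\begin{proof}[Proof of Theorems \ref{main} and \ref{errors}]
The lower bounds are given by Theorem \ref{lower}, together with $\sqrt n<2k+1$. With a uniform $k$-bit secret, $\Sigma_1$ is an ideal linear scheme. For the upper bound in Theorem \ref{errors}, use $\Sigma_1$ if $\log(1/\delta)\geq k$; its shares then have $T$ bits. Otherwise use $\Sigma_2$. Since $\log(1/\delta)\geq2$, we have $\nu\leq2T$, so its shares have at most $4T$ bits.
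\end{proof}

For Theorem \ref{sharp} we arrange that all the pawns of a group, of both colors, can be placed in $Z$. This lets us use the sharper inequality (\ref{clean}).

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\F$ have $2^k$ elements and let $\alpha_1,\dots,\alpha_k$ be a basis of $\F$ over $\F_2$. There are $m+1$ courts. Court $i$ has a queen $q_i$, kings $K_{ig}$ for $1\leq g\leq d$, and pawns $p(i,g,j,c)$ for $1\leq g\leq d$, $1\leq j\leq k$ and $c\in\{0,1\}$. Thus each court has $m$ members. Let the secret $s$ and the values $\tau_i$, $\omega_g$, $r_{igj}$ be independent and uniform in $\F$, and assign the shares
\begin{equation*}
q_i:\ s+\tau_i,\qquad K_{ig}:\ \omega_g+\sum_jr_{igj},\qquad p(i,g,j,c):\ r_{igj}+c\,\alpha_j\tau_i.
\end{equation*}
The shares are nonzero linear forms in these variables. A set of shares determines $s$ if $s$ is in its span, and is independent of $s$ otherwise. So this is an ideal linear scheme for some access structure $\Lambda$.

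For a list $u=(u^1,\dots,u^d)$ of $d$ patterns, let $W_i(u)$ consist of the queen and the kings of court $i$ and all the pawns $p(i,g,j,u^g_j)$. Let $i\neq i'$, and let $Z$ be any set of pawns from courts other than $i$ and $i'$. We claim that $Z\cup W_i(u)\cup W_{i'}(v)$ is qualified in $\Lambda$ if and only if $u\neq v$.

The field has characteristic $2$. Adding the share of $K_{ig}$, the shares of the pawns $p(i,g,j,u^g_j)$ for $1\leq j\leq k$, and $\alpha(u^g)$ times the share of $q_i$ therefore gives $\omega_g+\alpha(u^g)s$. In the same way $W_{i'}(v)$ obtains $\omega_g+\alpha(v^g)s$. If $u^g\neq v^g$, these two values determine $s$. If $u=v$, add $1$ to each of $s$, $\tau_i$ and $\tau_{i'}$. For all $g$ and $j$, also add $u^g_j\alpha_j$ to $r_{igj}$ and to $r_{i'gj}$, and add $\alpha(u^g)$ to $\omega_g$. This changes the secret and leaves every share of $Z\cup W_i(u)\cup W_{i'}(u)$ unchanged. The claim follows. In particular, single participants are unqualified.

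Now take any perfect scheme for $\Lambda$, and let $t$ be its largest share entropy. Then $H_s(p)\leq t$ for every participant $p$ and $s\in\{0,1\}$. Let $B_i$ be court $i$, let $G_i$ be its set of pawns, and put $A=B_{m+1}$ and $Z_i=G_1\cup\dots\cup G_{i-1}$. By the claim, for each $i\leq m$ the sets $Z_i,A,B_i$ carry a fooling family of size $2^{kd}$. Since $B_i\setminus G_i$ has $d+1$ members, the chain rule gives
\begin{align*}
\sum_{i=1}^mI_s(A;B_i|Z_i)&\leq\sum_{i=1}^mI_s(A;G_i|Z_i)+m(d+1)t\\
&\leq H_s(A)+m(d+1)t\leq m(d+2)t.
\end{align*}
Averaging over $s\in\{0,1\}$ and applying (\ref{clean}) to each term on the left, we get $mkd\leq m(d+2)t$. Thus $t\geq\frac d{d+2}\,k$.

With a uniform $L$-bit secret the rate is consequently at most $\left(1+\frac2d\right)\frac Lk$. For $L\leq k$, restricting the secret of the ideal scheme to $2^L$ values leaves each share uniform on $\F$, and gives rate $\frac Lk$.
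\end{proof}

\section{Acknowledgments}

Several ideas used here come from earlier work. Comparing sharings of two different secrets is the method of Kilian and Nisan \cite{CCX,BGK}. The use of non-equality to exploit exact reconstruction is due to Applebaum and Vasudevan \cite{AV}. Deriving an entropy inequality from a spliced distribution goes back to Zhang and Yeung \cite{ZY}, and was combined with conditions on supports by Kaced, Romashchenko and Vereshchagin \cite{KRV}. The telescoping sums, and the division of the cost between king and pawns, are modeled on \cite{Csirmaz,MB}. The scheme $\Sigma_1$ is the usual representation of the lift matroid of a gain graph \cite{Zaslavsky}, and $\Sigma_2$ combines it with the standard randomized test for equality.

\end{document}
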